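# Multigrid method for all eigenpairs of nonlinear eigenvalue problems without nondegeneracy assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a multigrid method that approximates the whole set of eigenpairs below a given energy at the optimal order, however singular this set is. The problems are variational, have a polynomial lower-order nonlinearity, and are posed on a convex polytope in dimension at most three. They include the Gross–Pitaevskii equation and, with the Dirichlet Green function as interaction kernel, the Schrödinger–Newton and Hartree–Fock equations. If parameters are present, the bifurcation diagram is computed. The method needs a priori upper bounds, but no initial guess, no invertible Jacobian and no information about the singularities. On all sufficiently fine meshes it returns a finite parametrization of the solution set, with error $O(h)$ for the eigenfunctions in $H^1$ and $O(h^2)$ for the eigenvalues and energies. With $N$ unknowns, the parametrization costs $O(N)$ real arithmetic operations, and so does each eigenfunction. The Galerkin solutions themselves can converge at an arbitrarily low order or miss an eigenpair. The main tool is a theorem on recovering real analytic zero sets from perturbed data without loss of order. The constants and the mesh threshold depend on the problem, and we show that the threshold cannot be uniform.

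## 1 Introduction

Stationary states of many quantum models solve nonlinear eigenvalue problems, such as the Gross–Pitaevskii, Schrödinger–Newton and Hartree–Fock equations. Besides ground states, these models have excited states, vortex states and branches that meet at bifurcation points. One would like to compute all of them with the accuracy and cost of a linear boundary value problem.

For a nondegenerate eigenpair this is well understood. Cancès, Chakir and Maday [5] proved optimal error estimates for ground states of convex models, and full multigrid methods of linear complexity followed [15]. Xu, Xie and Yue [24] regard the eigenvalue and the eigenfunction as a single unknown and take one Newton step on each level. They obtain the optimal error with linear work. Their analysis rests on the invertibility of the Jacobian and needs a starting value in the basin of Newton's method. Similar stability assumptions underlie the theory of Kohn–Sham approximations [6].

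Without invertibility, the discretization itself is an obstacle. Brezzi, Rappaz and Raviart [4] analysed limit points and simple bifurcation points. Near a bifurcation point the discrete diagram can break up, and the estimate of its distance from the exact diagram loses order. Extended systems locate singular points of a known type [11]. Multiple solutions can be sought by deflation [8] or by the multilevel method of [13], whose error analysis assumes a stability condition. The relaxations in [7] converge to a global minimizer when it is unique. We know of no method that attains the optimal order for a solution set with arbitrary, unknown singularities.

In this paper we give such a method, for the polynomial variational problems described in Section 2. Let $\mathcal S$ be the set of eigenpairs with energy at most $E_0$, and let $h$ and $N$ be the mesh size and dimension of a linear finite element space. For all sufficiently small $h$, the method computes a finitely parametrized set $\mathcal S_h$ with
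$$
d_H(\mathcal S,\mathcal S_h)\le Ch,
$$
where $d_H$ is the Hausdorff distance for the $H^1$ norm. Eigenvalues, energies and parameters have error $O(h^2)$. The parametrization costs $O(N)$ operations, and so does each requested eigenfunction. If only the displayed estimate is wanted, the parametrization costs $O(\sqrt N)$. The set $\mathcal S$ may contain degenerate isolated points, continua and singular crossings.

The proof has two parts. First, multigrid sweeps with a frozen coarse component determine, up to $O(h^2)$, an analytic function of finitely many variables whose zeros encode $\mathcal S$. The finite-dimensional reduction is classical [1, 9], and the multilevel interpolation follows [22]. Polynomial approximants were used in [20] to find all local minimizers of Morse functions.

The second part is the main new step. Solving the perturbed equation would lose the order, or the solutions. We prove instead that every real analytic zero set in a cube is produced from its equation by one of countably many explicit Lipschitz operations, and that a correct operation can be identified from the perturbed data.

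That singular roots become well conditioned once their structure is imposed is an idea of Kahan [16], developed in the deflation of polynomial systems [14, 17]. Deflation treats one point, or a smooth piece through it. To obtain estimates that are uniform across all strata, we use resolution of singularities in restricted classes of functions [3, 19], which Miller [18] has used for decidability questions. The identification step is Gold's principle of enumeration [10].

The result concerns accuracy and complexity, and we do not propose the algorithm as a practical code. Its constants can be very large, and it does not tell when the asymptotic range has been reached. Nonpolynomial terms, such as the local density approximation or the general convex nonlinearities of [24], are not covered.

Section 2 fixes the setting. Section 3 constructs the reduced problem and the multigrid sweep, and Section 4 treats analytic zero sets. Section 5 proves the error and work estimates. Section 6 contains examples, and Section 7 concludes.

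## 2 Preliminaries of nonlinear eigenvalue problems

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded convex polytope, and let $V=H_0^1(\Omega)^M$. We write $(\cdot,\cdot)$ and $\|\cdot\|_0$ for the $L^2$ product and norm, and put $a(u,v)=(\nabla u,\nabla v)$ and $\|v\|_1^2=a(v,v)$. The operator $T$ is defined by $a(Tf,v)=(f,v)$ for all $v\in V$.

As in [24], we work in a product space,
$$
X=\mathbb R^q\times\mathbb R^J\times V,\qquad x=(\zeta,\lambda,u),\qquad \|x\|_X^2=|\zeta|^2+|\lambda|^2+\|u\|_1^2 .
$$
Here $\lambda$ collects the Lagrange multipliers and $\zeta$ the physical parameters. The case $q=0$ is a single problem. The Lagrangian and the eigenvalue problem are
$$
L(x)=\tfrac12a(u,u)-G(x),\qquad \mathcal G(x):=\partial_{(\lambda,u)}L(x)=0. \tag{2.1}
$$
For instance, the Gross–Pitaevskii equation $-\Delta u+Wu+\zeta u^3=\lambda u$, $\|u\|_0=1$, corresponds to
$$
G(x)=\tfrac\lambda2(\|u\|_0^2-1)-\int_\Omega\big(\tfrac12Wu^2+\tfrac\zeta4u^4\big).
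$$
At an eigenpair the constraints hold, and $L$ equals the energy. Given $E_0\in\mathbb R$, we want to compute
$$
\mathcal S=\{x\in X:\ \zeta\in[0,1]^q,\ \mathcal G(x)=0,\ L(x)\le E_0\}.
$$

Fix a shape-regular hierarchy of uniformly refined simplicial meshes. Let $V_h\subset V$ be the linear finite element spaces, $P_h$ the $a$-orthogonal projections onto them, and $X_h=\mathbb R^q\times\mathbb R^J\times V_h$. Elliptic regularity gives a constant $C_*$ with
$$
\|Tf\|_1\le C_*\|f\|_0,\qquad \|(I-P_h)Tf\|_1\le C_*h\|f\|_0. \tag{2.2}
$$
A fixed number of V-cycles for the Poisson equation in $V_h$ is a linear iteration that costs $O(\dim V_h)$ operations and reduces the error in $\|\cdot\|_1$ by a factor of at least $16$ [12].

We extend polynomials and bilinear forms to the complexified spaces, which carry the Hermitian norms. We make three assumptions.

* **(A1)** $G$ is a continuous polynomial on $X$, and $\partial_uG(x)v=(g(x),v)$ for a continuous polynomial map $g:X\to L^2(\Omega)^M$.
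* **(A2)** A number $R$ is known such that $\|x\|_X\le R$ on $\mathcal S$.
* **(A3)** Let $\mathcal O$ be the open complex ball of radius $R+2$. A number $B$ is known that bounds $|G|$, $\|g\|_0$ and $\|g'\|_{X\to L^2}$ on $\mathcal O$. On every $X_h$ there are real polynomial maps $G_h$ and $g_h$ with
$$|G_h-G|\le Bh^2,\qquad \|g_h-g\|_0\le Bh$$
at the points of $\mathcal O$ in the complexification of $X_h$. The value $G_h(x)$ and the load vector of $g_h(x)$ can be computed in $O(\dim V_h)$ operations.

Section 6 verifies these assumptions for the models named above. Arithmetic operations and comparisons of real numbers have unit cost, and the element integrals of the coefficients are given.

We choose the first mesh of the method so that $C_*Bh_1\le1/16$. This condition involves upper bounds only. We put
$$
h_k=2^{1-k}h_1,\qquad \delta_k=C_*Bh_k,
$$
and write $V_k,P_k,X_k,G_k,g_k$ for the objects on level $k$. The dimension $N_k$ of $V_k$ is comparable to $2^{d(k-1)}N_1$. The constants in $\lesssim$ and $O(\cdot)$ may depend on the problem and on $h_1$, but not on the level.

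Finally, $\mathcal A_k$ denotes the Banach algebra of real power series $f=\sum c_\alpha\xi^\alpha$ in $k$ variables with $\|f\|_{\mathcal A}=\sum|c_\alpha|<\infty$. In particular $\mathcal A_0=\mathbb R$. On the cube $I_k=[-\frac12,\frac12]^k$, the number $\|f\|_{\mathcal A}$ bounds both $|f|$ and the Lipschitz constant of $f$ for the maximum norm.

## 3 Newton iteration with a frozen coarse component

### 3.1 The reduced problem

Let $\mathcal U$ be the open ball of radius $R+1$ in the complexification of $X_1$. We write its points as $z=(\zeta,\lambda,c)$. We put $\Pi x=(\zeta,\lambda,P_1u)$ and identify $w\in V$ with $(0,0,w)$.

**Lemma 3.1.** *For $z\in\mathcal U$, the equation*
$$
w=(I-P_1)Tg(z+w) \tag{3.1}
$$
*has a unique solution $w(z)$ with $\|w\|_1\le1$, and $\|w(z)\|_1\le\delta_1$. The map $\Phi(z)=z+w(z)$ is holomorphic, real at real points, and $2$-Lipschitz. The function $\ell=L\circ\Phi$ satisfies*
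$$
|L(\Phi(z)+v)-\ell(z)|\le\|v\|_1^2\qquad\text{if }P_1v=0,\ \|v\|_1\le\tfrac12. \tag{3.2}
$$
*Moreover, $\mathcal S=\Phi(\Gamma)$ and $\Gamma=\Pi\mathcal S$, where*
$$
\Gamma=\{z\in\mathcal U\text{ real}:\ \zeta\in[0,1]^q,\ \partial_{(\lambda,c)}\ell(z)=0,\ \ell(z)\le E_0\}.
$$

*Proof.* By (2.2) and (A3), the right side of (3.1) has norm at most $\delta_1\le1/16$ and is $\delta_1$-Lipschitz in $z+w$. The contraction principle gives $w(z)$, with Lipschitz constant $\delta_1/(1-\delta_1)$. It is the uniform limit of the iterates starting from $0$, which are real polynomials in $z$. Hence it is holomorphic, and real at real points.

If $P_1v=0$, then (3.1) gives $a(c+w,v)=(g(\Phi(z)),v)$. Thus $\partial_uL(\Phi(z))$ vanishes on $\ker P_1$. For such $v$, duality and (2.2) give $\|v\|_0\le C_*h_1\|v\|_1$. The second derivative of $L$ in the direction $v$ is therefore at most $(1+\delta_1)\|v\|_1^2$ in modulus on $\mathcal O$. Taylor's formula proves (3.2).

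Since $w'(z)$ takes values in $\ker P_1$, the derivative $\partial_{(\lambda,c)}\ell(z)$ is the restriction of $\mathcal G(\Phi(z))$ to $\mathbb R^J\times V_1$. It vanishes exactly when $\mathcal G(\Phi(z))=0$, so $\Phi(\Gamma)\subset\mathcal S$. Conversely, if $x\in\mathcal S$, then $u=Tg(x)$ and $\|\Pi x\|_X\le R$. Hence $(I-P_1)u$ has norm at most $\delta_1$ and solves (3.1) for $z=\Pi x$. This gives $x=\Phi(\Pi x)$ and $\Pi x\in\Gamma$. ∎

### 3.2 The multigrid sweep

On each level we take one simplified Newton step for (3.1), in which the Jacobian is replaced by its principal part.

**Algorithm 3.1** (Multigrid sweep). Given $z=(\zeta,\lambda,c)$, set $u^1=c$. For $k=2,\dots,n$:

1. Form the load vector of $f=g_k(\zeta,\lambda,u^{k-1})$ and compute $P_1Tf$.
2. Apply the V-cycles to the Poisson problem with right side $f$ in $V_k$, starting from $u^{k-1}-c+P_1Tf$. Call the result $v$.
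3. Set $u^k=c+(I-P_1)v$.

We write $\Phi_k(z)=(\zeta,\lambda,u^k)$ and $\ell_k(z)=\frac12a(u^k,u^k)-G_k(\Phi_k(z))$. Both are polynomials in $z$. A sweep up to level $k$ computes them in $O(N_k)$ operations.

**Theorem 3.2.** *For all $z\in\mathcal U$ and $k\ge1$,*
$$
\|\Phi_k(z)-\Phi(z)\|_X\le4\delta_k,\qquad |\ell_k(z)-\ell(z)|\le16\delta_k^2+Bh_k^2 .
$$

*Proof.* Let $U=c+w(z)$ and $e_k=\|u^k-U\|_1$. Then $e_1\le\delta_1$. Suppose that $e_{k-1}\le4\delta_{k-1}=8\delta_k$, so that $\Phi_{k-1}(z)\in\mathcal O$. With $\widehat u=c+(P_k-P_1)Tf$, we have
$$
\begin{aligned}
U-\widehat u={}&(I-P_k)Tg(\Phi(z))+(P_k-P_1)T\big[g(\Phi(z))-g(\Phi_{k-1}(z))\big]\\
&+(P_k-P_1)T\big[(g-g_k)(\Phi_{k-1}(z))\big].
\end{aligned}
$$
Hence $\|U-\widehat u\|_1\le\delta_k+\delta_1e_{k-1}+\delta_k\le\frac52\delta_k$.

The initial error in Step 2 is $u^{k-1}-\widehat u$, and $u^k-\widehat u=(I-P_1)(v-P_kTf)$. It follows that
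$$
e_k\le\tfrac52\delta_k+\tfrac1{16}\big(8+\tfrac52\big)\delta_k\le4\delta_k .
$$
Since $P_1u^k=c$, the second estimate follows from (3.2) and (A3). ∎

### 3.3 Multilevel interpolation of the reduced Lagrangian

Identify $X_1$ with $\mathbb R^m$ by an orthonormal basis whose first $q$ coordinates are $\zeta$. Choose $\eta\le1/(9\sqrt m)$ with $2/\eta\in\mathbb N$. Tile $\mathbb R^m$ by the cubes $Q=z_Q+\eta[-\frac14,\frac14]^m$ of the grid that has a vertex at the origin. Let $\mathcal Q$ be the finite family of those cubes that meet the ball $\|z\|_X\le R$ and lie over $[0,1]^q$.

These cubes cover $\Gamma$. Moreover, $z_Q+\eta\xi\in\mathcal U$ for all complex $\xi$ with $\max|\xi_i|<8$. We put
$$
\ell_Q(\xi)=\ell(z_Q+\eta\xi),\qquad \ell_{Q,k}(\xi)=\ell_k(z_Q+\eta\xi),\qquad \ell_{Q,0}=0 .
$$
Let $\mathcal I_D$ be tensor product interpolation of degree $D$ in each variable, at any $D+1$ distinct nodes in $[-1,1]$. For a level $s\ge1$, define
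$$
\widehat\ell_{Q,s}=\sum_{k=1}^s\mathcal I_{3(s-k)}(\ell_{Q,k}-\ell_{Q,k-1}). \tag{3.3}
$$

**Theorem 3.3.** *The polynomial $\widehat\ell_{Q,s}$ has degree at most $3ms$ and can be computed in $O(N_s)$ operations. It satisfies*
$$
\|\ell_Q-\widehat\ell_{Q,s}\|_{\mathcal A}+\max_i\|\partial_i(\ell_Q-\widehat\ell_{Q,s})\|_{\mathcal A}\lesssim h_s^2 .
$$

*Proof.* In one variable, let $\omega$ be the node polynomial. Hermite's formula reads
$$
(f-\mathcal I_Df)(\xi)=\frac1{2\pi i}\oint_{|\tau|=7}\frac{\omega(\xi)}{\omega(\tau)}\frac{f(\tau)}{\tau-\xi}\,d\tau .
$$
For $|\xi|\le2$, this is at most $\frac75(\frac36)^{D+1}\sup|f|\le2^{-D}\sup|f|$ in modulus. Interpolating in one variable at a time gives the bound $2^{m-D}\sup|f|$ on the polydisc of radius $2$.

By Theorem 3.2, $|\ell_{Q,k}-\ell_{Q,k-1}|\lesssim h_k^2$ on the open polydisc of radius $8$. On the polydisc of radius $2$ we therefore have
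$$
|\ell_Q-\widehat\ell_{Q,s}|\lesssim h_s^2+\sum_{k=1}^s8^{k-s}h_k^2\lesssim h_s^2 .
$$
By Cauchy's inequalities, the coefficient of $\xi^\alpha$ in the error is $O(2^{-|\alpha|}h_s^2)$. This proves both norm bounds.

The sweeps needed in (3.3) cost
$$
\sum_{k=1}^s(3(s-k)+1)^m\,O(N_k)=O(N_s)\sum_{j\ge0}(3j+1)^m2^{-dj}=O(N_s).
$$
Forming the coefficients costs a polynomial in $s$. ∎

## 4 Stable parametrization of analytic zero sets

This section is independent of the eigenvalue problem. Here $m\ge1$ is arbitrary, and $|\cdot|$ is the maximum norm. For $F\in\mathcal A_m$, let
$$
Z(F)=\{\xi\in[-\tfrac14,\tfrac14]^m:\ F(\xi)=0\}.
$$
This set depends discontinuously on $F$. If $F=(\xi-\theta)^2$ is perturbed by $\varepsilon$, its zero can move by $\sqrt\varepsilon$ or disappear. The zero of $F'$, however, moves only by $O(\varepsilon)$. We show that a remedy of this kind exists for every $F$, for the whole zero set at once.

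### 4.1 Recipes

Let $[f]=f/\max\{1,2\|f\|_{\mathcal A}\}$. This is the radial retraction onto the ball of radius $\frac12$, and it is $2$-Lipschitz. A *recipe* is a finite formal expression built from a symbol for $F$ and from polynomials with rational coefficients, by the following operations.

* **(R1)** The sum or product of two series in the same variables.
* **(R2)** The substitution $f([\phi_1],\dots,[\phi_k])$, for $f\in\mathcal A_k$ and $\phi_i\in\mathcal A_l$. For $k=0$, this regards a constant as an element of $\mathcal A_l$.
* **(R3)** The quotient $(f-f|_{\xi_1=0})/\xi_1$.
* **(R4)** The series $\sum_{j\ge1}j^{-1}\operatorname{coef}_{y^{j-1}}\big([f]^j\big)$, where $y$ is the last variable of $f$.

There are countably many recipes. Because of the retraction, every recipe $\mathsf r$ has a value $\mathsf r(F)$ for every $F\in\mathcal A_m$.

Operation (R4) is the Lagrange inversion formula; see [21]. If $\|f\|_{\mathcal A}\le\frac12$, it gives the unique solution of $y=f(\xi,y)$ in the unit disc. Indeed, uniqueness follows from Rouché's theorem. By the argument principle and integration by parts, the solution is
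$$
-\frac1{2\pi i}\oint_{|y|=3/4}\log\Big(1-\frac{f(\xi,y)}y\Big)\,dy,
$$
and expanding the logarithm gives (R4).

Let $\mathsf r^\nu$ be obtained from $\mathsf r$ by keeping only the first $\nu$ terms of every sum (R4).

**Lemma 4.1.** *Fix a recipe $\mathsf r$. For $F$ and $\widetilde F$ in a bounded subset of $\mathcal A_m$,*
$$
\|\mathsf r^\nu(\widetilde F)-\mathsf r(F)\|_{\mathcal A}\le C\big(\|\widetilde F-F\|_{\mathcal A}+2^{-\nu}\big).
$$
*If $\widetilde F$ is a polynomial, so is $\mathsf r^\nu(\widetilde F)$. Its degree and the cost of computing it are bounded by a polynomial in $\nu+\deg\widetilde F$.*

*Proof.* Each operation is bounded and Lipschitz on bounded sets. This is clear for (R1) and (R3). For (R2), let $\phi_i$ and $\psi_i$ have norm at most $\frac12$. Then $\|f\circ\phi\|_{\mathcal A}\le\|f\|_{\mathcal A}$, and the inequality $j2^{1-j}\le1$ gives
$$
\|f\circ\phi-f\circ\psi\|_{\mathcal A}\le\|f\|_{\mathcal A}\max_i\|\phi_i-\psi_i\|_{\mathcal A}.
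$$
The $j$th term of (R4) has norm at most $2^{-j}$ and is $2^{1-j}$-Lipschitz in $[f]$. In particular, the omitted terms sum to at most $2^{-\nu}$.

Each truncated operation maps polynomials to polynomials in a fixed number of variables, with polynomially bounded degree and cost. Induction on the length of $\mathsf r$ completes the proof. ∎

### 4.2 Every zero set is given by recipes

Fix $F$, and let $\mathcal R$ be the set of all values $\mathsf r(F)$. We call a real analytic germ $f$ at $x_0\in\mathbb R^k$ *admissible* if
$$
f(p+r\,\cdot)\in\mathcal R
$$
for all $p\in\mathbb Q^k$ and all rational $r>0$ with $|p-x_0|+r$ sufficiently small. For $k=0$, this means that the number $f$ lies in $\mathcal R$. A map is admissible if its components are. Polynomials with rational coefficients are admissible everywhere.

**Lemma 4.2.**

1. *If $f\in\mathcal R$ and $p,r$ are rational with $r>0$, then $x\mapsto f((x-p)/r)$ is admissible wherever $|x-p|<r/2$. Hence an admissible germ is admissible at all nearby points.*
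2. *Compositions of admissible germs are admissible.*
3. *If $f$ is admissible at a point with $x_1=0$, so is $(f-f|_{x_1=0})/x_1$. Partial derivatives of admissible germs are admissible.*
4. *If $f(x,y)$ is admissible at $(x_0,y_0)$, with $f=0$ and $f_y\ne0$ there, then the implicit function $y=Y(x)$ is admissible at $x_0$. Local inverses of admissible maps with invertible Jacobian are admissible.*

*Proof.* (1) Apply (R2) with rational affine functions of norm at most $\frac12$.

(2) Let $f$ be admissible at $y_0$. Fix rational $p',r'$ with $|p'-y_0|<r'/4$ and $f(p'+r'\cdot)\in\mathcal R$. Substituting $(\phi-p')/r'$ shows that
$$
f\circ\phi\in\mathcal R\quad\text{whenever }\phi_i\in\mathcal R\text{ and }\|\phi_i-y_{0,i}\|_{\mathcal A}<r'/4. \tag{4.1}
$$
If $\psi$ is admissible at $x_0$ and $\psi(x_0)=y_0$, this applies to $\phi=\psi(p+r\,\cdot)$ as soon as $|p-x_0|+r$ is small.

(3) Choose rational $p,r$ with $p_1=0$, $|p-x_0|<r/2$ and $f(p+r\,\cdot)\in\mathcal R$. Apply (R3), divide by $r$, and use (1). To obtain $\partial_if$, apply this division to $f(x+te_i)$ in the variable $t$, and then set $t=0$.

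(4) Choose $\gamma\in\mathbb Q$ with $|1-\gamma f_y(x_0,y_0)|\le\frac14$. For rational $p,p',r,r'$, put
$$
\widetilde f(\xi,y)=y-\frac{\gamma}{r'}\,f(p+r\xi,\,p'+r'y),\qquad \varepsilon=|p-x_0|+|p'-y_0|+r .
$$
If $r'$ is small and $\varepsilon\le r'$, then $\widetilde f\in\mathcal R$ by (4.1). Taylor expansion at $(x_0,y_0)$ gives
$$
\|\widetilde f\|_{\mathcal A}\le\tfrac14+C(r'+\varepsilon/r').
$$
Fix $r'$ small, and then fix $p'$ close enough to $y_0$. For all sufficiently small $|p-x_0|+r$, we have $\|\widetilde f\|_{\mathcal A}\le\frac12$, and $|Y(p+r\xi)-p'|<r'$ on the unit polydisc. Hence (R4) applied to $\widetilde f$ gives $(Y(p+r\,\cdot)-p')/r'$, and $Y$ is admissible. Local inverses are obtained by solving for one variable at a time. ∎

Resolution of singularities introduces arbitrary real constants, such as the centres of charts, and recipes cannot contain these. The next lemma will remove them. Its minimality argument is familiar from deflation [14] and from model theory [23].

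**Lemma 4.3.** *For every $\theta\in\mathbb R^l$ there are $k\ge0$, $y_0\in\mathbb R^k$ and a map $\sigma$, admissible at $y_0$, with $\sigma(y_0)=\theta$ and the following property. If $f$ is admissible at $\theta$ and $f(\theta)=0$, then $f\circ\sigma$ vanishes identically near $y_0$.*

*Proof.* Among all admissible germs $\sigma$ with $\sigma(y_0)=\theta$, take one with the least number $k$ of variables. The identity map shows that such germs exist.

Suppose that $f\circ\sigma$ has a zero of finite order $\mu\ge1$ at $y_0$. Then $k\ge1$, and some partial derivative of order $\mu-1$ vanishes at $y_0$ and has a nonzero gradient there. By Lemma 4.2, its zero set near $y_0$ has an admissible parametrization by $k-1$ variables. Composing $\sigma$ with this parametrization contradicts the choice of $k$. ∎

We use the following theorem of Bierstone and Milman [3, Sections 3 and 5], stated here for classes of analytic functions.

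**Theorem 4.4** (Resolution within a class). *Suppose that an algebra $\mathcal C(U)$ of real analytic functions is given for every open subset $U$ of every $\mathbb R^k$, and that membership is a local property. Suppose that $\mathcal C$ contains the real polynomials and is closed under*

* *composition and partial differentiation;*
* *local inversion of maps with invertible Jacobian;*
* *division by $x_i-c$ of functions that vanish on $\{x_i=c\}$.*

*Let $U$ be connected, let $H\in\mathcal C(U)$ be not identically zero, and let $K\subset U$ be compact. Then there are a neighbourhood $U_0$ of $K$, a $\mathcal C$-manifold $U_1$ and a proper surjective $\mathcal C$-map $\pi:U_1\to U_0$ with the following property. Every point of $U_1$ is the centre of a $\mathcal C$-chart in which $H\circ\pi$ is a monomial times a nonvanishing function.*

**Theorem 4.5.** *For every $F\in\mathcal A_m$ there are finitely many maps $\psi_i\in(\mathcal A_{k_i})^m$, whose components are values of recipes at $F$, such that*
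$$
Z(F)=\bigcup_i\psi_i(I_{k_i}).
$$

*Proof.* If $Z(F)$ is empty, take no maps. Otherwise we proceed in three steps.

*Step 1: a class of functions.* Let $\mathcal C(U)$ consist of the analytic functions on $U$ that, near each point $x_0$, have the form $\widetilde f(\cdot,\theta)$. Here $\theta$ is a real vector and $\widetilde f$ is admissible at $(x_0,\theta)$.

This class contains all real polynomials. By Lemma 4.2, it is an algebra closed under composition and differentiation. It is closed under local inversion, since we may invert $(x,\theta)\mapsto(\widetilde f(x,\theta),\theta)$.

It is also closed under division by $x_1-c$. Where $x_1\ne c$, the reciprocal $1/(x_1-c)$ is an implicit function. At a point with $x_1=c$, regard $\widetilde f(c+t,x_2,\dots,\theta)$ as a germ in $(t,c,x_2,\dots,\theta)$. Apply Lemma 4.2(3) in the variable $t$, and then put $t=x_1-c$. The other coordinates are treated in the same way. Thus Theorem 4.4 applies to $\mathcal C$.

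*Step 2: resolution.* On $U=(-\frac12,\frac12)^{2m}$, define
$$
H(\xi,\xi')=F(\xi)^2+\sum_{i=1}^m\big(\xi_i^2+\xi_i'^2-\tfrac1{16}\big)^2. \tag{4.2}
$$
This function is admissible at every point of $U$ and is not identically zero. Its zero set $K$ is compact, and the projection of $K$ to the variable $\xi$ is $Z(F)$.

Take $\pi$ from Theorem 4.4. The set $K_1=\pi^{-1}(K)$ is compact. In a chart centred at any of its points, $K_1$ is a union of coordinate hyperplanes. The restriction of $\pi$ to one of these hyperplanes is a $\mathcal C$-germ $\phi$ at $0$ with $H\circ\phi\equiv0$.

*Step 3: removal of the constants.* Write $\phi(t)=\widetilde\phi(t,\theta)$, with $\widetilde\phi$ admissible at $(0,\theta)$. Take $\sigma$ and $y_0$ from Lemma 4.3, and put
$$
\psi(t,y)=\widetilde\phi(t,\sigma(y)).
$$
For every multi-index $\alpha$, the germ $\theta'\mapsto\partial_t^\alpha(H\circ\widetilde\phi)(0,\theta')$ is admissible at $\theta$ and vanishes there. By Lemma 4.3, $\partial_t^\alpha(H\circ\psi)(0,y)=0$ for $y$ near $y_0$. The Taylor series of $H\circ\psi$ at $(0,y_0)$ is therefore zero, so $H\circ\psi\equiv0$ near that point.

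The germ $\psi$ is admissible. Choose a small rational cube $p+rI_k$ that contains $(0,y_0)$ in its interior. Then the components of $\psi(p+r\,\cdot)$ lie in $\mathcal R$, and this map sends $I_k$ into $K$. Since $\psi(t,y_0)=\phi(t)$, its image contains the image under $\phi$ of a neighbourhood of $0$.

Every point of $K_1$ thus has a neighbourhood in $K_1$ whose image under $\pi$ is covered by finitely many such maps. As $K_1$ is compact and $\pi(K_1)=K$, finitely many of these maps cover $K$. Their first $m$ components are the required maps. ∎

### 4.3 Selection of the recipes

It remains to find correct recipes when only approximations of $F$ are known. Fix an effective enumeration $\mathsf L_1,\mathsf L_2,\dots$ of all finite lists of $m$-tuples of recipes, including the empty list. The recipes in one tuple have the same number of variables. We use the conventions $d_H(\emptyset,\emptyset)=0$ and $d_H(\emptyset,Y)=\infty$ for $Y\neq\emptyset$.

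**Algorithm 4.1** (Parametrization of a zero set). The input is an integer $s\ge2$ and a polynomial $F_s$.

1. Let $Y_s$ be the set of $\xi\in[-\frac14,\frac14]^m\cap(4s)^{-1}\mathbb Z^m$ with $F_s(\xi)^2\le1/s$.
2. For $j=1,2,\dots$, evaluate the list $\mathsf L_j$ at $F_s$ with $\nu=2s$. Let $Y_{j,s}$ be the set of values of the resulting polynomial maps on the grids $I_k\cap(4s)^{-1}\mathbb Z^k$. If $d_H(Y_{j,s},Y_s)\le1/\lceil\log_2s\rceil$, return these maps and stop.

If $2^s$ operations have been spent without success, return the empty list.

**Theorem 4.6.** *Let $F\in\mathcal A_m$, and let $F_s$ be polynomials with $\deg F_s=O(s)$ and $\|F_s-F\|_{\mathcal A}=O(4^{-s})$. There are finitely many maps $\psi_i\in(\mathcal A_{k_i})^m$, independent of $s$, with $Z(F)=\bigcup_i\psi_i(I_{k_i})$ and the following property. For all sufficiently large $s$, Algorithm 4.1 returns one polynomial map $\psi_{i,s}$ for each $i$, and*
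$$
\max_{t\in I_{k_i}}|\psi_{i,s}(t)-\psi_i(t)|\lesssim4^{-s}.
$$
*The work and the degrees of these maps are bounded by a polynomial in $s$.*

*Proof.* We first claim that
$$
d_H(Y_s,Z(F))=O(s^{-\gamma})\quad\text{for some }\gamma>0. \tag{4.3}
$$
If $Z(F)$ is empty, so is $Y_s$ for large $s$. Suppose that it is not empty. At a grid point nearest to a zero of $F$, we have $|F_s|=O(1/s)$, so this grid point lies in $Y_s$ for large $s$.

Conversely, let $\xi\in Y_s$ and put $\xi_i'=(\frac1{16}-\xi_i^2)^{1/2}$. The function (4.2) satisfies $H(\xi,\xi')=O(1/s)$. The Łojasiewicz inequality [2, Section 6] states that $\operatorname{dist}(\cdot,K)\le CH^\gamma$ on $[-\frac14,\frac14]^{2m}$, for some $C$ and some $\gamma\in(0,1]$. This proves (4.3).

Let $Z_j$ be the union of the images of the cubes $I_k$ under the maps obtained by evaluating $\mathsf L_j$ exactly at $F$. It is a compact set. For each fixed $j$, Lemma 4.1 and the Lipschitz continuity of these maps give
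$$
d_H(Y_{j,s},Z_j)=O(1/s). \tag{4.4}
$$
If $Z_j=Z(F)$, then (4.3) and (4.4) show that $\mathsf L_j$ passes the test for all large $s$. If $Z_j\ne Z(F)$, the two compact sets are at positive Hausdorff distance, and $\mathsf L_j$ fails the test for all large $s$.

By Theorem 4.5, there is a least index $j_*$ with $Z_{j_*}=Z(F)$. Step 1 and the first $j_*$ trials cost a polynomial in $s$, which is eventually less than $2^s$. For all large $s$, the algorithm therefore stops at $j_*$. Let the $\psi_i$ be the values of $\mathsf L_{j_*}$ at $F$. Lemma 4.1 gives the error estimate and the bound on the degrees. ∎

The Łojasiewicz exponent enters only the rough test (4.3). It affects the level from which the right list is selected, but not the order of convergence.

## 5 Multigrid method for all eigenpairs

### 5.1 The method and its error estimate

Put $A=16\big(|E_0|+\frac12(R+2)^2+B\big)$, so that $A/16\ge|E_0-\ell|$ on $\mathcal U$. For $Q\in\mathcal Q$, define a function of $m+1$ variables by
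$$
F_Q(\xi,y)=\sum_{i=q+1}^m\big(\partial_i\ell_Q(\xi)\big)^2+\big(\ell_Q(\xi)+Ay^2-E_0\big)^2. \tag{5.1}
$$
Let $F_{Q,s}$ be the polynomial obtained by replacing $\ell_Q$ with $\widehat\ell_{Q,s}$.

**Algorithm 5.1** (Multigrid method for all eigenpairs). Choose levels $2\le s\le n$.

1. For each $Q\in\mathcal Q$, compute $\widehat\ell_{Q,s}$ by (3.3) and form $F_{Q,s}$.
2. Apply Algorithm 4.1 to each $F_{Q,s}$. Compose each returned map with $(\xi,y)\mapsto z_Q+\eta\xi$. Denote the resulting maps, for all cubes together, by $z_{i,s}:I_{k_i}\to X_1$.
3. For any requested $i$ and $t\in I_{k_i}$, run one sweep and return
$$
x_i^n(t)=(\zeta_i^n,\lambda_i^n,u_i^n)(t)=\Phi_n(z_{i,s}(t)),\qquad E_i^n(t)=\ell_n(z_{i,s}(t)).
$$

We write $\mathcal S_{n,s}=\bigcup_ix_i^n(I_{k_i})$ for the computed solution set.

**Theorem 5.1.** *Assume (A1)–(A3). There are constants $s_0$ and $C$, and finitely many real analytic maps $x_i=(\zeta_i,\lambda_i,u_i):I_{k_i}\to X$, all independent of $s$ and $n$, such that*
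$$
\mathcal S=\bigcup_ix_i(I_{k_i})
$$
*and the following holds. For $n\ge s\ge s_0$, Algorithm 5.1 produces one map $x_i^n$ for each $i$, and uniformly on $I_{k_i}$,*
$$
\|u_i^n-u_i\|_1\le4C_*Bh_n+Ch_s^2, \tag{5.2}
$$
$$
|\zeta_i^n-\zeta_i|+|\lambda_i^n-\lambda_i|+|E_i^n-L(x_i)|\le Ch_s^2. \tag{5.3}
$$
*In particular, $d_H(\mathcal S,\mathcal S_{n,s})\lesssim h_n$ in $X$ whenever $s\ge\max\{s_0,n/2\}$. For $s=n$, the error in (5.3) is $O(h_n^2)$.*

*Proof.* By (5.1) and the choice of $A$, the map $(\xi,y)\mapsto z_Q+\eta\xi$ sends $Z(F_Q)$ onto $\Gamma\cap Q$. Since $\mathcal A_{m+1}$ is a Banach algebra, Theorem 3.3 gives
$$
F_Q\in\mathcal A_{m+1},\qquad \deg F_{Q,s}=O(s),\qquad \|F_{Q,s}-F_Q\|_{\mathcal A}\lesssim h_s^2\lesssim4^{-s}.
$$
Apply Theorem 4.6 to each of the finitely many cubes. We obtain analytic maps $z_i$ such that, for all large $s$,
$$
\Gamma=\bigcup_iz_i(I_{k_i}),\qquad \max_{I_{k_i}}\|z_{i,s}-z_i\|_X\lesssim h_s^2 .
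$$
Put $x_i=\Phi\circ z_i$. By Lemma 3.1, the images of these maps have union $\mathcal S$.

The set $\Gamma$ lies in the ball of radius $R$, so $z_{i,s}(t)\in\mathcal U$ for large $s$. Theorem 3.2 and the Lipschitz bound on $\Phi$ give
$$
\|x_i^n-x_i\|_X\le\|(\Phi_n-\Phi)(z_{i,s})\|_X+2\|z_{i,s}-z_i\|_X\le4\delta_n+Ch_s^2 .
$$
This proves (5.2). Neither $\Phi$ nor $\Phi_n$ changes $\zeta$ or $\lambda$, so their errors are $O(h_s^2)$. The function $\ell$ is Lipschitz on $\mathcal U$, and hence
$$
|E_i^n-L(x_i)|\le|(\ell_n-\ell)(z_{i,s})|+|\ell(z_{i,s})-\ell(z_i)|\lesssim h_s^2 .
$$
Finally, $h_s^2\le2h_1h_n$ when $s\ge n/2$. ∎

For $q\ge1$, the theorem approximates the bifurcation diagram as a subset of $X$, so the parameter values are also perturbed by $O(h_s^2)$. To approximate the solution set at one prescribed parameter value, take $q=0$.

### 5.2 Work estimate of Algorithm 5.1

**Theorem 5.2.** *Assume (A1)–(A3). Steps 1 and 2 of Algorithm 5.1 cost $O(N_s)$ operations. For $s\ge s_0$, each evaluation in Step 3 costs $O(N_n)$ operations. For $s=\lceil n/2\rceil$, Steps 1 and 2 cost $O(\sqrt{N_n})$.*

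*Proof.* The number of cubes does not depend on $s$ or $n$. Step 1 costs $O(N_s)$ by Theorem 3.3. Step 2 costs $O(2^s)$, and $2^s\lesssim N_s$. In Step 3, evaluating $z_{i,s}(t)$ costs a polynomial in $s$, and the sweep costs $\sum_{k\le n}O(N_k)=O(N_n)$. The last assertion follows because $N_k$ is comparable to $2^{dk}$. ∎

Thus an estimate of order $h$ in the product space, which [24] obtains for a nondegenerate ground state, holds here for every eigenpair in $\mathcal S$. Its cost is one sweep per eigenpair and a common overhead of $O(\sqrt{N_n})$.

## 6 Examples

### 6.1 Example 1: quartic energy functionals

For $u=(v_1,\dots,v_M)$, consider
$$
E(u)=\tfrac12a(u,u)+\tfrac12\Big(Wu+\sum_{j=1}^db_j\partial_ju,\ u\Big)+\int_\Omega\Psi(u)+\tfrac12\sum_i\sigma_i\big(\rho_i(u),T\rho_i(u)\big).
$$
The data are as follows.

* $W$ is a symmetric matrix potential with $\|Wv\|_0\le C\|v\|_1$. This allows bounded potentials and, by Hardy's inequality, Coulomb potentials for $d=3$.
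* The $b_j$ are skew-symmetric matrices with polynomial entries, and $\sum_j\partial_jb_j=0$.
* $\Psi\ge0$ is a polynomial of degree at most four.
* The $\rho_i$ are finitely many quadratic forms on $\mathbb R^M$, the $\sigma_i$ are real numbers of either sign, and $T$ acts on scalar functions.

The data may depend polynomially on $\zeta$, provided these conditions hold for $\zeta\in[0,1]^q$.

We require either that the components of $u$ be orthonormal, or that the groups of a partition of the components have prescribed positive masses. Write these constraints as $(D_ju,u)=\mu_j$, with linearly independent symmetric matrices $D_j$, and set
$$
L=E-\tfrac12\sum_j\lambda_j\big((D_ju,u)-\mu_j\big).
$$

After splitting into real and imaginary parts, this class contains the repulsive Gross–Pitaevskii equation, also with rotation and with several components. The Schrödinger–Newton equation has $\rho_1=u^2$ and $\sigma_1<0$. The real Hartree–Fock equations use $|u|^2$ with a positive weight and the products $v_jv_k$ with negative weights. In both cases the interaction kernel is the Dirichlet Green function of $\Omega$.

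**Proposition 6.1.** *These problems satisfy (A1)–(A3) for every $E_0$.*

*Proof.* We have
$$
g(x)=\sum_j\lambda_jD_ju-Wu-\sum_jb_j\partial_ju-\Psi'(u)-\sum_i\sigma_i\,(T\rho_i(u))\,\rho_i'(u).
$$
The embedding $H_0^1\subset L^6$ and Hölder's inequality give (A1). They also give explicit bounds for $G$, $g$ and $g'$ on balls.

The constraints fix $\|u\|_0$, and
$$
0\le(\rho_i(u),T\rho_i(u))\le C\|u\|_{L^{12/5}}^4\le C\|u\|_0^3\|u\|_1 .
$$
Hence $E(u)\ge\frac12\|u\|_1^2-C\|u\|_1$ on the constraint set, which bounds $u$ on $\mathcal S$. Testing the equation with the components of $u$ bounds $\lambda$. This proves (A2).

For (A3), the local terms are integrated exactly. For $\rho=\rho_i(u)$, full multigrid [12] computes a function $\varphi_h$ in $O(\dim V_h)$ operations, linearly in $\rho$, with
$$
\|\varphi_h-T\rho\|_1\le Ch\|\rho\|_0 .
$$
In $g_h$, replace $T\rho$ by $\varphi_h$. The resulting error in $L^2$ is $O(h)$ by Hölder's inequality. In $G_h$, replace $(\rho,T\rho)$ by $2(\rho,\varphi_h)-a(\varphi_h,\varphi_h)$. The error is $a(\varphi_h-T\rho,\varphi_h-T\rho)=O(h^2)$. These bounds hold on complex balls, with constants independent of the mesh. ∎

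### 6.2 Example 2: failure of the Galerkin method

Let $\Omega=(0,\pi)$, $u=(v_1,v_2)$ and $t=\|v_1\|_0^2$. For an integer $r\ge2$, consider
$$
E(u)=\tfrac12\int_0^\pi\big(|u'|^2+3v_2^2\big)+\frac{(t-\frac12)^{r+1}}{r+1},\qquad \|u\|_0=1,
$$
and take $E_0=3$. Assumptions (A1)–(A3) hold with exact integration. The equations are
$$
-v_1''+2(t-\tfrac12)^rv_1=\lambda v_1,\qquad -v_2''+3v_2=\lambda v_2 .
$$
They have the isolated eigenpair $x_*$ with $\lambda=4$ and $u(\tau)=\pi^{-1/2}(\sin2\tau,\sin\tau)$. Its energy is $2$.

On a uniform mesh, the discrete Dirichlet eigenvalues are
$$
\mu_{j,h}=\frac6{h^2}\,\frac{1-\cos jh}{2+\cos jh}=j^2+\frac{j^4h^2}{12}+O(h^4).
$$
Both components of a Galerkin eigenpair near $x_*$ are discrete Dirichlet eigenfunctions. Such an eigenpair must therefore satisfy
$$
2(t_h-\tfrac12)^r=\mu_{1,h}+3-\mu_{2,h}=-\tfrac54h^2+O(h^4).
$$
If $r$ is even, a fixed neighbourhood of $x_*$ contains no Galerkin eigenpair for any small $h$. If $r$ is odd, the error of the eigenfunction is at least $ch^{2/r}$. No solver for the Galerkin equations can do better. By Theorem 5.1, Algorithm 5.1 uses the same finite element spaces and approximates $x_*$ with error $O(h)$ for every $r$.

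The same example shows that the threshold in Theorem 5.1 has to depend on the problem.

**Proposition 6.2.** *Let $r=2$. There is $c_0>0$ with the following property. For every level $n$, there are potentials of arbitrarily small supremum norm that can be added to the first equation so that*

* *no element integral used on the levels up to $n$ changes, and*
* *the set $\mathcal S$ moves by at least $c_0$ in Hausdorff distance.*

*Proof.* Let $\omega$ be $\sin^22\tau$ minus its $L^2$ projection onto the discontinuous piecewise quadratics on level $n$. The potential $\varepsilon\omega$ changes none of these element integrals. However, $\int\omega\sin^22\tau=\|\omega\|_0^2>0$. For small $\varepsilon>0$, the second Dirichlet eigenvalue $\mu(\varepsilon)$ of $-d^2/d\tau^2+\varepsilon\omega$ therefore exceeds $4$.

Take a small neighbourhood of $x_*$, independent of $n$ and of small $\varepsilon$. An eigenpair of the perturbed problem in this neighbourhood would have $\lambda=4$ and $2(t-\frac12)^2=4-\mu(\varepsilon)<0$. This is impossible. ∎

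Consequently, no method that reads the potential only through these integrals can converge uniformly over a neighbourhood of the data.

## 7 Concluding remarks

For the polynomial variational problems considered here, neither the optimal order nor linear complexity requires an invertible Jacobian. The loss of accuracy at singular eigenpairs comes from solving the discrete equations. On sufficiently fine meshes, the finite element data determine the entire solution set at the full order, and they can be processed with linear work.

Two questions remain open. One is whether the enumeration in Algorithm 4.1 can be replaced by a practical procedure based on numerical rank decisions. The other is whether a similar result holds for nonlinearities that are not analytic, such as the local density approximation at points where the density vanishes.

## References

1. H. Amann, E. Zehnder, Nontrivial solutions for a class of nonresonance problems and applications to nonlinear differential equations. Ann. Scuola Norm. Sup. Pisa 7 (1980), 539–603.
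2. E. Bierstone, P. D. Milman, Semianalytic and subanalytic sets. Publ. Math. IHÉS 67 (1988), 5–42.
3. E. Bierstone, P. D. Milman, Resolution of singularities in Denjoy–Carleman classes. Selecta Math. (N.S.) 10 (2004), 1–28.
4. F. Brezzi, J. Rappaz, P.-A. Raviart, Finite dimensional approximation of nonlinear problems, Parts II and III. Numer. Math. 37 (1981), 1–28, and 38 (1981), 1–30.
5. E. Cancès, R. Chakir, Y. Maday, Numerical analysis of nonlinear eigenvalue problems. J. Sci. Comput. 45 (2010), 90–117.
6. H. Chen, X. Dai, X. Gong, L. He, A. Zhou, Adaptive finite element approximations for Kohn–Sham models. arXiv:1302.6896.
7. G. Fantuzzi, F. Fuentes, Global minimization of polynomial integral functionals. arXiv:2305.18801.
8. P. E. Farrell, Á. Birkisson, S. W. Funke, Deflation techniques for finding distinct solutions of nonlinear partial differential equations. SIAM J. Sci. Comput. 37 (2015), A2026–A2045.
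9. C. Foias, R. Temam, Structure of the set of stationary solutions of the Navier–Stokes equations. Comm. Pure Appl. Math. 30 (1977), 149–164.
10. E. M. Gold, Language identification in the limit. Inform. Control 10 (1967), 447–474.
11. W. Govaerts, Numerical Methods for Bifurcations of Dynamical Equilibria. SIAM, 2000.
12. W. Hackbusch, Multi-Grid Methods and Applications. Springer, 1985.
13. W. Hao, S. Lee, Y. J. Lee, Companion-based multi-level finite element method for computing multiple solutions of nonlinear differential equations. arXiv:2305.04162.
14. J. D. Hauenstein, C. W. Wampler, Isosingular sets and deflation. Found. Comput. Math. 13 (2013), 371–403.
15. S. Jia, H. Xie, M. Xie, F. Xu, A full multigrid method for nonlinear eigenvalue problems. arXiv:1502.04657.
16. W. Kahan, Conserving confluence curbs ill-condition. Technical report, University of California, Berkeley, 1972.
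17. A. Leykin, J. Verschelde, A. Zhao, Newton's method with deflation for isolated singularities of polynomial systems. Theoret. Comput. Sci. 359 (2006), 111–122.
18. D. J. Miller, Constructing o-minimal structures with decidable theories using generic families of functions from quasianalytic classes. Preprint, 2010.
19. J.-P. Rolin, P. Speissegger, A. J. Wilkie, Quasianalytic Denjoy–Carleman classes and o-minimality. J. Amer. Math. Soc. 16 (2003), 751–777.
20. M. Safey El Din, G. Scholten, E. Trélat, Probabilistic algorithm for computing all local minimizers of Morse functions on a compact domain. arXiv:2507.13071.
21. A. D. Sokal, A ridiculously simple and explicit implicit function theorem. Sém. Lothar. Combin. 61A (2009).
22. A. L. Teckentrup, P. Jantsch, C. G. Webster, M. Gunzburger, A multilevel stochastic collocation method for partial differential equations with random input data. SIAM/ASA J. Uncertain. Quantif. 3 (2015), 1046–1074.
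23. A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. J. Amer. Math. Soc. 9 (1996), 1051–1094.
24. F. Xu, M. Xie, M. Yue, Multigrid method for nonlinear eigenvalue problems based on Newton iteration. arXiv:2404.18568.
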